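# On Learning DNF and Decision Trees in Almost Optimal Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to learn DNF formulas and decision trees with membership queries under the uniform distribution. Let $\delta>0$ be any constant.

We show that DNF formulas of width $w$, with any number of terms, can be learned with vanishing error in time $n^{1+o(1)}4^{(1+\delta)w}$. The base 4 is optimal, even if only queries are counted. It comes from a sharp inequality for decision lists, which also gives the optimal base for DNF sparsification.

Next, we learn decision trees of size $s$, even agnostically, in time $\tilde O(n)\,s^{1+\delta}\,\mathrm{poly}(1/\varepsilon)$. This is almost linear in $s$. The same bound holds for $s$-term DNF formulas whose terms overlap little.

Together, the two algorithms learn every $s$-term DNF with vanishing error in time $n^{1+o(1)}s^{2-c}$, for an absolute constant $c>0$. The best previous bound that we know is of order $ns^4$.

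## 1. Introduction

Jackson (1997) proved that DNF formulas can be learned in polynomial time under the uniform distribution, if the learner may query the target at points of its choice. His algorithm, the Harmonic Sieve, finds a parity that is weakly correlated with the target and then applies a smooth booster.

This application motivated much of the work on smooth boosting, including that of Bshouty and Gavinsky (2002). The efficiency of the Sieve was improved repeatedly, but the gap to the information-theoretic limit remained large. We ask whether the running time can be brought down to that limit.

### 1.1 The Cost of Using Parities

For an $s$-term DNF, a parity is only guaranteed an advantage of order $1/s$. The adaptive Sieve of Bshouty and Gavinsky profits whenever the actual advantages are larger. Its worst-case time is $\tilde O(ns^{12}/\varepsilon^3)$. Work of Bshouty, Jackson and Tamon (1999), Klivans and Servedio (1999) and Feldman (2007) led to the bound $\tilde O(ns^4/\varepsilon)$.

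Kalai, Samorodnitsky and Teng (2009) and Feldman (2012) avoid boosting. They still need Fourier coefficients to within about $\varepsilon/s$, and estimating a single coefficient to this accuracy by sampling takes about $s^2$ examples. The decision tree algorithms of Kushilevitz and Mansour (1993) and of Gopalan, Kalai and Klivans (2008) meet the same quadratic obstacle.

Formulas of bounded width can be learned through sparsification. Improving on Gopalan, Meka and Reingold (2013), Lovett, Wu and Zhang (2020) showed that $(2+\frac1w\log\frac1\varepsilon)^{O(w)}$ rules suffice to approximate any decision list of width $w$. They deduced a learning time of $2^{O(w)}\mathrm{poly}(n)$ for DNF of width $w$ at constant error.

### 1.2 Learning Modes: Boosting versus Grids

Gheorghiu (2027) recently introduced the *Cartesian grid*. The variables are split into blocks, and the target is queried on a product of small sets, one for each block. A prediction is then computed one block at a time. In this way he learns DNF agnostically in time $2^{O(w)}\mathrm{poly}(n)$ at constant error.

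We use his grid, and in Section 5 also his method of repeated reconstruction. Our starting point is that the grid treats two resources differently. The numbers of queries used on the blocks multiply, while the computation on a block enters the total as a single factor. So a slow procedure with an almost optimal number of queries on a block gives almost optimal *time* on the whole cube. Our main work is to construct two such procedures.

### 1.3 Our Results

All our algorithms use non-adaptive queries. For every constant $\delta>0$ we obtain the following bounds.

| Target | Error | Time | Queries necessary |
|---|---|---|---|
| DNF of width $w$ (Theorem 7) | $2^{-\Omega(\sqrt w)}$ | $n^{1+o(1)}4^{(1+\delta)w}$ | $\Omega(4^w/\sqrt w)$ |
| Tree of size $s$, agnostic (Theorem 13) | $\mathrm{opt}+\varepsilon$ | $\tilde O(n)s^{1+\delta}\varepsilon^{-O(1)}$ | $\Omega(s)$ |
| $s$-term DNF of overlap $\Lambda$ (Theorem 12) | $\varepsilon$ | $\tilde O(n)s^{1+\delta}(\Lambda/\varepsilon)^{O(1)}$ | $\Omega(s)$ |
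| Any $s$-term DNF (Theorem 14) | $2^{-\Omega(\sqrt{\log s})}$ | $n^{1+o(1)}s^{2-c}$ | $\Omega(s)$ |

Here the *overlap* $\Lambda\ge1$ bounds the expected number of terms satisfied by a random input.

The first row rests on a new inequality for ordered lists of terms (Theorem 4). It also shows that $4^{w+o(w)}$ rules approximate any decision list of width $w$ to within any error $2^{-o(w)}$, and the base 4 cannot be lowered.

## 2. Definitions and Notation

Let $X=\{-1,1\}^n$ with $n\ge2$. Logarithms are binary. We write $\mu(A)$ for uniform measure and $\mu[g]$ for a uniform average, and put $\langle g,h\rangle=\mu[gh]$. The symbol $\mathbf E$ denotes expectation over the random choices of an algorithm. Hidden constants may depend on $\delta$.

A *term* $T$ is a conjunction of literals on distinct variables, and $|T|$ is its width. We identify $T$ with its subcube and with the indicator of that subcube. The average of $g$ over $T$ is $\mu_T[g]$.

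A term is an *implicant* of $f:X\to\{0,1\}$ if $f=1$ on it. For a family $\mathcal T$ of implicants of $f$, put
$$\mathrm{loss}_{\mathcal T}(H)=\mu(H=1,\ f=0)+\mu\Big(\{H=0\}\cap\bigcup\mathcal T\Big).$$
If $f$ is the disjunction of $\mathcal T$, this is the error of $H$. In general it is a one-sided guarantee, of the kind studied by Kalai, Kanade and Mansour (2009).

Our time bounds cover the queries, the training and one evaluation of the hypothesis. A hypothesis includes its random seeds, so it is a deterministic function. Bounds on the expected error give bounds with constant probability by Markov's inequality.

We extend each $g:X\to[-1,1]$ multilinearly to $[-1,1]^n$. Its mixed derivative in the variables of $S$ is $\partial_Sg$. This is an average of values of $\pm g$, so $|\partial_Sg|\le1$.

A *$p$-random restriction* $\sigma\in\{-1,0,1\}^n$ has independent coordinates. Each is 0 ("free") with probability $p$, and otherwise a uniform sign. Thus $g(\sigma)$ is the average of $g$ over the subcube of $\sigma$. If $\sigma$ vanishes on $S$, then $\partial_Sg(\sigma)$ is the Fourier coefficient at $S$ of the restricted function. We write $\sigma\models T$ if $\sigma$ fixes every literal of $T$ to true.

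We need the attribute-efficient form of the algorithm of Goldreich and Levin (1989), due to Feldman (2007).

**Fact 1** *There is a randomized algorithm that makes $P=\mathrm{poly}(r,\log n,1/\theta)$ non-adaptive queries to $g:X\to[-1,1]$, runs in time $nP$, and outputs at most $P$ sets. Each $S$ with $|S|\le r$ and $|\hat g(S)|\ge\theta$ is output with probability at least $1/2$.*

## 3. Reducing the Cube to Lines

We first describe the grid. A *line procedure* is a randomized algorithm that acts on a function $g$ on a cube of dimension at most $n$. Its seed alone determines at most $q$ query points. The seed and the values of $g$ at these points define a function $v$ on the same cube. Let $t\ge n$ bound the time needed to run the procedure and evaluate $v$ at one point.

Assign each variable independently and uniformly to one of $k$ blocks. A *line in direction $i$* is a subcube obtained by fixing all blocks except the $i$th. Draw an independent seed for each block, and let $Q_i$ be the query set of the $i$th seed.

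Let $G_0$ be a function on $X$. Define $G_i$ by applying the procedure, with the $i$th seed, to $G_{i-1}$ on every line in direction $i$. We call $G_k$ the *reconstruction* of $G_0$.

These functions need not be tabulated in full. Suppose we want $G_k$ on $P_1\times\dots\times P_k$, where each $|P_i|\le q$. For $i=1,\dots,k$ we compute $G_i$ on
$$P_1\times\dots\times P_i\times Q_{i+1}\times\dots\times Q_k.$$
Each entry takes one run of the procedure on entries of the previous table.

Finally, given a width $w$ and an accuracy $\eta=2^{-\ell}$, put
$$d=\Big\lceil w/k+\sqrt{2w\ell/k}+\ell\Big\rceil. \tag{1}$$
Call a term *balanced* if it has at most $d$ literals in each block. By Bernstein's inequality, a term of width at most $w$ exceeds this bound in a given block with probability at most $\eta$. We summarize these observations.

**Proposition 2** *A fixed term of width at most $w$ is balanced with probability at least $1-k\eta$. Given the partition, $G_{i-1}$ is independent of the $i$th seed. From the values of $G_0$ on $Q_1\times\dots\times Q_k$, one can compute $G_k$ on any product set with sides of size at most $q$, in time $O(kq^kt)$.*

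Both of our line procedures begin by searching for relevant sets of variables. Fix $r,p,\theta,\lambda$. Call a set $S$ with $|S|\le r$ *visible* for $g$ if
$$\Pr_\sigma\big[|\partial_Sg(\sigma)|\ge\theta\big]\ge\lambda .$$
If such a set is not visible, then for every term $T$,
$$\Pr_\sigma\big[|\partial_Sg(\sigma)|\ge\theta\ \big|\ \sigma\models T\big]\le\lambda\Big(\frac2{1-p}\Big)^{|T|}. \tag{2}$$

**Claim 3** *There is a procedure List whose output contains all visible sets with probability at least $1-\zeta$. It makes*
$$\lambda^{-1}p^{-r}\,\mathrm{poly}\big(r,\log n,1/\theta,\log(1/\zeta)\big)$$
*non-adaptive queries. The same expression bounds the length of the list and, multiplied by $n$, the time.*

**Proof of Claim 3** Draw a restriction and apply Fact 1 to the restricted function. The value $\partial_Sg(\sigma)$ does not depend on the coordinates in $S$. So this trial finds a given visible set with probability at least $\lambda p^r/2$. Take the union of $O(\lambda^{-1}p^{-r}(r\log n+\log(1/\zeta)))$ trials, and apply a union bound over the sets. ■

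What matters here is the linear dependence on $1/\lambda$. In our applications $1/\theta$ is much smaller than $1/\lambda$.

## 4. The Case of Bounded Width

Valiant's (1984) elimination algorithm keeps every narrow term that contains no negative example. It never loses a true term, which makes it well suited to repeated use in a grid. We must determine how many examples it needs.

### 4.1 An Inequality for Lists of Terms

**Theorem 4** *Let $T_1,T_2,\dots$ be a finite sequence of terms. Let $p_i$ be the probability that $T_i$ is the first term satisfied by a uniform input. Then for every $0<\alpha\le1$,*
$$\sum_i p_i^{\alpha}\,(2^\alpha-1)^{|T_i|}\le1 .$$

**Proof of Theorem 4** We use induction on the number of variables. With no variables, only the first term contributes, and the sum is at most 1.

Otherwise choose a variable $x$ and form three sequences without it. The first two come from setting $x=1$ and $x=-1$, and dropping the falsified terms. The third comes from deleting every term that mentions $x$. Denote their probabilities by $p_i^+,p_i^-,p_i^*$ and their sums by $\Sigma_+,\Sigma_-,\Sigma_*$. Each of these sums is at most 1.

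Put $\nu=1-2^{-\alpha}\le1/2$. It suffices to show that the original sum is at most
$$\nu\Sigma_++\nu\Sigma_-+(1-2\nu)\Sigma_* . \tag{3}$$
We compare the contributions of each term.

Suppose $T_i$ requires $x=1$. Then $p_i=p_i^+/2$, and the restriction shortens the term by one literal. Its contribution is therefore $2^{-\alpha}(2^\alpha-1)=\nu$ times its contribution to $\Sigma_+$. The case $x=-1$ is symmetric.

Suppose $T_i$ does not mention $x$. Let $a\ge b$ be the two numbers $p_i^+,p_i^-$. Then $p_i=(a+b)/2$. Also $p_i^*\ge a$, since deleting other terms can only help $T_i$ to come first. So it is enough to prove
$$\Big(\frac{a+b}2\Big)^\alpha\le(1-\nu)a^\alpha+\nu b^\alpha .$$
By homogeneity take $a=1$, and let $z=b^\alpha\in[0,1]$. The left side is $2^{-\alpha}\|(1,z)\|_{1/\alpha}$, which is convex in $z$. The right side is linear in $z$. The two sides agree at $z=0$ and at $z=1$, and this proves the bound (3). ■

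**Corollary 5** *Let $\eta=2^{-\ell}$ with $0<\ell\le d/4$, and put $K=2^{4\sqrt{d\ell}}$.*

*(a) Every decision list of width at most $d$ is $\eta$-close to a sublist that has at most $4^dK$ rules besides the default rule.*

*(b) Let $M$ be any subset of a cube. Let $U$ be a union of terms $R$, each with $|R|\le d$ and $\mu(M\cap R)\le\eta4^{-|R|}/K$. Then $\mu(M\cap U)\le2\eta$.*

**Proof of Corollary 5** In a sequence of terms of width at most $d$, call $T_i$ *light* if $p_i<4^{-|T_i|}/K$. Put $\beta=\sqrt{\ell/d}\le1/2$ and $\alpha=1-\beta$.

The function $z\mapsto\log(2^{1-z}-1)$ has value 0 and slope $-2$ at zero. Its second derivative is at least $-6$ on $[0,1/2]$. Hence $4^{-\beta}\le2^{3\beta^2}(2^\alpha-1)$, and Theorem 4 gives
$$\sum_{\text{light}}p_i\le K^{-\beta}\sum_ip_i^\alpha4^{-\beta|T_i|}\le K^{-\beta}2^{3\beta^2d}=\eta .$$

For (a), delete the light rules other than the default. An input whose first rule is not light is unaffected, and at most $4^dK$ rules are not light.

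For (b), order the terms arbitrarily. The points whose first term is light have measure at most $\eta$. Every other term $T_i$ has $\mu(M\cap T_i)\le\eta p_i$, and these bounds sum to at most $\eta$. ■

### 4.2 The Procedure *Eliminate* and Its Analysis

By part (b), about $4^d$ examples are enough for elimination. But we cannot afford to enumerate $n^d$ terms. We enumerate only terms over visible variables, and compensate with a tolerance that is larger for shorter terms.

Let $g$ be $\{0,1\}$-valued, and let $d,\eta,K$ be as in Corollary 5. Set
$$r=1,\quad p=\frac1{4d},\quad\theta=\frac\eta{2d},\quad\lambda=\frac{\eta4^{-d}}{32K},\quad\tau_R=\frac{\eta4^{-|R|}}K .$$

> ***Eliminate***$(g)$
> 1. Run *List* on $g$, with failure probability $\zeta/2$.
> 2. Draw $m=O(\lambda^{-1}(d\log n+\log(1/\zeta)))$ new restrictions $\sigma$.
> 3. Estimate each $g(\sigma)$ to within $\eta$ by sampling. Mark $\sigma$ if the estimate is below $1-2\eta$.
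> 4. Consider every term $R$ of width at most $d$ over the listed variables. Accept $R$ if at most $\tau_Rm/8$ marked restrictions satisfy it.
> 5. Return the disjunction $v$ of the accepted terms.

This is a line procedure with
$$q=4^dK\,\mathrm{poly}\big(d,1/\eta,\log n,\log(1/\zeta)\big),\qquad t=n\,q^{O(d)}. \tag{4}$$

**Claim 6** *For every fixed $g$, both of the following hold with probability at least $1-\zeta$.*

- *$v=1$ on every implicant of $g$ of width at most $d$.*
- *$\mu(v=1,\ g=0)\le8\eta$.*

**Proof of Claim 6** Put
$$a_R=\Pr[\sigma\models R,\ g(\sigma)<1-\eta],\qquad b_R=\Pr[\sigma\models R,\ g(\sigma)<1-3\eta].$$
Apply Chernoff bounds and a union bound over all terms of width at most $d$. With probability at least $1-\zeta$, the list is complete, all estimates are accurate, and every term $R$ considered in step 4 is treated as follows: it is accepted if $a_R\le\tau_R/16$, and rejected if $b_R>\tau_R/4$. Assume this event.

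Let $T$ be an implicant of width at most $d$. Let $R$ consist of its literals on listed variables, and let $j_1,\dots,j_e$ be its other variables. Draw $\sigma$ conditioned on $\sigma\models R$. Overwrite $j_1,\dots,j_e$, in turn, with the values required by $T$.

At the end $g$ has value 1, and step $i$ changes $g$ by at most $2|\partial_{j_i}g|$. So if $g(\sigma)<1-\eta$, then $|\partial_{j_i}g|\ge\theta$ at some step $i$. Before step $i$, the current point is a random restriction conditioned on a term of width $|R|+i-1$. Since $(1-p)^{-d}\le2$, inequality (2) gives
$$a_R\le2^{-|R|}\sum_{i=1}^e2\lambda\,2^{|R|+i-1}\le2\lambda\,4^{d-|R|}=\tau_R/16 .$$
Thus $R$ is accepted, and $v=1$ on $T$.

For the second statement, draw a uniform point $y$, and obtain $\sigma$ by freeing each coordinate of $y$ with probability $p$. Given $\sigma$, the point $y$ is uniform in its subcube. Therefore
$$\Pr[g(y)=0,\ g(\sigma)\ge1-3\eta]\le3\eta .$$
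Let $M$ be the set of $y$ with $\Pr[g(\sigma)<1-3\eta\mid y]\ge1/2$. It follows that the zeros of $g$ outside $M$ have measure at most $6\eta$.

A variable of a given term $R$ is freed with probability at most $pd=1/4$. Hence $b_R\ge\mu(M\cap R)/4$, and every accepted term has $\mu(M\cap R)\le\tau_R$. Corollary 5(b) now gives $\mu(M\cap\{v=1\})\le2\eta$. ■

**Theorem 7** *For every $\delta>0$ there are $c>0$ and an algorithm with the following property, for all sufficiently large $w$. The algorithm queries an arbitrary $f:X\to\{0,1\}$ non-adaptively, runs in time $n^{1+o(1)}4^{(1+\delta)w}$, and outputs $H$ with*
$$\mathbf E\,\mathrm{loss}_{\mathcal T}(H)\le2^{-c\sqrt w},$$
*where $\mathcal T$ consists of all implicants of $f$ of width at most $w$. In particular, it learns every DNF of width $w$ with this expected error.*

**Proof of Theorem 7** Fix a small constant $\gamma>0$. Take
$$k=\lceil\sqrt w/\gamma\rceil,\qquad\ell=\gamma^3\sqrt w,\qquad\zeta=n^{-w^2},$$
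and take $d$ from (1). Then $\ell\le d/4$. Let $H=G_k$ be the reconstruction of $G_0=f$ by *Eliminate*.

*Time.* For large $w$ we have, with absolute constants,
$$d=O(\gamma\sqrt w),\quad kd\le(1+O(\gamma))w,\quad k\ell=O(\gamma^2w),\quad k\log K=O(\gamma w).$$
By (4),
$$kq^kt\le n\,4^{(1+O(\gamma))w}(\log n)^{O(\sqrt w/\gamma)} .$$
If $\log\log n\le w^{1/4}$, the last factor is $2^{o(w)}$. Otherwise it is $2^{O((\log\log n)^3)}=n^{o(1)}$. A small enough $\gamma$ thus gives the stated time. The same estimate shows that $\zeta q^k\le\eta$ for large $w$.

*False positives.* If $H(x)=1$ and $f(x)=0$, then $G_i(x)=1$ and $G_{i-1}(x)=0$ for some $i$. Apply Claim 6 to each line in direction $i$ and average over the lines. The expected measure of the false positives is at most $k(8\eta+\zeta)$.

*False negatives.* Fix the partition and a balanced $T\in\mathcal T$. Put
$$e_i=\max_{x\in T}\Pr[G_i(x)=0],$$
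so that $e_0=0$. For $x\in T$, let $g$ be the restriction of $G_{i-1}$ to the line in direction $i$ through $x$. Let $g'$ be obtained from $g$ by setting it to 1 on $T$.

Both functions are independent of the $i$th seed. So they differ at some queried point with probability at most $qe_{i-1}$. If they do not differ there, *Eliminate* returns the same function for both. By Claim 6, its output for $g'$ equals 1 at $x$ except with probability $\zeta$. Hence $e_i\le\zeta+qe_{i-1}$, and $e_k\le\zeta q^k\le\eta$.

For each point of $\bigcup\mathcal T$, fix in advance a term of $\mathcal T$ that contains it. This term is unbalanced with probability at most $k\eta$. The expected loss is therefore at most
$$k(8\eta+\zeta)+k\eta+\eta\le11k\,2^{-\gamma^3\sqrt w},$$
which proves the theorem with $c=\gamma^3/2$. ■

### 4.3 The Exponents Cannot Be Improved

**Claim 8** *Learning DNF of width $w$ to error $1/(8\sqrt w)$, with probability $2/3$, requires $\Omega(4^w/\sqrt w)$ queries. Some DNF of width $w$ is not approximated to this error by any decision list with fewer than $\Omega(4^w/w^{3/2})$ rules. Learning decision trees of size $s$ to error $1/4$ requires $\Omega(s)$ queries.*

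**Proof of Claim 8** Let $n=2w$. The middle layer of the cube has $N=\binom{2w}w\ge4^w/(2\sqrt w)$ points. Choose a uniformly random subset $B$ of this layer. For each $x\in B$ take the conjunction of the $w$ variables that are true in $x$, and let $f_B$ be the disjunction of these terms. On the middle layer, $f_B$ is the indicator of $B$.

A hypothesis with error at most $1/(8\sqrt w)$ errs on at most $N/4$ points of the layer. By Hoeffding's inequality, a fixed hypothesis does so with probability at most $e^{-N/8}$ over $B$.

With its seed fixed, a learner that makes $Q$ queries has at most $2^Q$ possible outputs. Hence $Q=\Omega(N)$. There are only $2^{O(wj)}$ decision lists with $j$ rules, which gives the second statement. For the third, apply the same argument to a random function of $\lfloor\log s\rfloor$ variables. ■

The last family consists of DNF formulas with at most $s$ disjoint terms. So it gives all three $\Omega(s)$ entries of the table.

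## 5. The Case of Small Overlap

The terms of $f_B$ overlap heavily. When terms overlap little, it is enough to preserve the *average* of the target on each of them. We show that this costs about $2^d$ queries on a line, in place of $4^d$.

We want a constant number of blocks, so that the dependence on $\varepsilon$ stays polynomial. The line procedure must therefore run in time $2^{O(d)}$.

### 5.1 The Procedure *Match* and Its Analysis

Fix a small constant $\gamma>0$, and set
$$p=\gamma,\quad r=\lceil\gamma d\rceil,\quad N=\sum_{i\le r}\binom di,\quad\theta=\frac\eta{5N},\quad\lambda=\theta\Big(\frac{1-p}2\Big)^d .$$
Given a list $\mathcal L$ of sets, call a term a *candidate* if its width is at most $d$ and its variable set is a union of at most $1/\gamma+1$ members of $\mathcal L$. The empty union is allowed.

The candidates need not include the terms of the target. Nevertheless, they control the averages on all narrow terms.

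**Claim 9** *Let $g$ and $v$ take values in $[-1,1]$, and let $\mathcal L$ contain the visible sets of both. Suppose $|\mu_R[g-v]|\le5\theta$ for every candidate $R$. Then $|\mu_T[g-v]|\le\eta$ for every term $T$ of width at most $d$.*

**Proof of Claim 9** By symmetry, assume that all literals of $T$ are positive. Identify the subterms of $T$ with their variable sets. Choose a maximal family of disjoint $r$-element members of $\mathcal L$ inside $T$. It has at most $1/\gamma$ members. Let $R$ be their union, and put $U=T\setminus R$. By maximality, no $r$-element subset of $U$ is listed.

Put $F=g-v$, and write $\mathbf 1_A$ for the vector that is 1 on $A$ and 0 elsewhere. For $S\subseteq U$ with $|S|<r$, let $T_S=R$. For $|S|=r$, let $T_S=R\cup\{j\in U:j>\max S\}$. Then
$$\mu_T[F]=F(\mathbf 1_T)=\sum_{S\subseteq U,\ |S|\le r}\partial_SF(\mathbf 1_{T_S}). \tag{5}$$
To check this, set the variables of $R$ to 1 and those outside $T$ to 0, and expand $F$ as a polynomial in the variables of $U$. A summand with $|S|<r$ is the coefficient of the monomial $S$. A summand with $|S|=r$ is the sum of the coefficients of the monomials whose first $r$ variables form $S$. So every coefficient is counted exactly once.

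Suppose $S\notin\mathcal L$. By multilinearity, its summand is the mean of $\partial_SF(\sigma)$ given $\sigma\models T_S$. By (2) and the choice of $\lambda$, each of $g$ and $v$ contributes at most $2\theta$ in absolute value.

Suppose $S\in\mathcal L$. Then $|S|<r$, and the summand is $\mu_R[F\prod_{j\in S}x_j]$. This is an average of numbers $\pm\mu_{R'}[F]$, where each $R'$ is a candidate with variable set $R\cup S$.

So each of the at most $N$ summands in (5) has absolute value at most $5\theta$. ■

Let $I$ be $[0,1]$ or $[-1,1]$, and let $g$ take values in $I$. Let $\varphi$ be an explicit convex, piecewise linear, 1-Lipschitz function, with right derivative $\varphi'$. The correction loop below follows Trevisan, Tulsiani and Vadhan (2009) and Feldman (2012). The use of a test built from $v$ itself follows Gheorghiu (2027). Put $Z=\lceil2^d/\theta^2\rceil+1$.

> ***Match***$(g,\varphi)$
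> 1. Run *List* on $g$. Query $g$ at $m=O(Zd\theta^{-2}\log n)$ uniform points. Set $v=0$.
> 2. Repeat at most $Z$ times:
>    - Run *List* on $v$, and let $\mathcal L$ be the union of this list with that of $g$.
>    - Take as *tests* the candidates $R$, with weight $\mu(R)$, and the function $\varphi'(v)$, with weight 1.
>    - For each test $u$, estimate $\langle g,u\rangle$ from the $m$ points and $\langle v,u\rangle$ by fresh sampling.
>    - If some estimate of $\langle g-v,u\rangle$ exceeds $3\theta$ times the weight of $u$ in absolute value, add $\pm\theta u$ to $v$, with the sign of the estimate, and clip $v$ to $I$. Otherwise leave the loop.
> 3. Return $v$.

Only step 1 queries $g$.

**Claim 10** *For every $\delta>0$ there are constants $\gamma$ and $D$ for which Match is a line procedure with*
$$q=O\big(2^{(1+\delta)d}((\log n)/\eta)^D\big),\qquad t=O\big(n\,(2^d(\log n)/\eta)^D\big).$$
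*With probability at least $1-\eta$, its output satisfies $\mu[\varphi(v)]\le\mu[\varphi(g)]+\eta$, and $|\mu_T[g-v]|\le\eta$ for all terms $T$ of width at most $d$.*

**Proof of Claim 10** Run every call of *List* with failure probability $\eta/(4Z)$, so that all lists are complete except with probability $\eta/2$.

We claim that, except with probability $\eta/2$, every estimate of $\langle g,u\rangle$ and of $\langle v,u\rangle$ is within $\theta$ times the weight of $u$. There are three kinds of estimates.

- For $\langle g,R\rangle$, use Bernstein's inequality and a union bound over all terms of width at most $d$.
- For $\langle g,\varphi'(v)\rangle$, note that $v$ is determined by its sequence of updates. So it belongs to a fixed family of $2^{O(Zd\log n)}$ functions. Use Hoeffding's inequality and a union bound over this family.
- For $\langle v,u\rangle$, it suffices to take $\mathrm{poly}(2^d,1/\theta,\log n)$ fresh points.

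Assume these events. An update with a test of weight $\omega$ has true correlation at least $\theta\omega$ in the chosen direction, and $\mu[u^2]\le\omega$. So it lowers $\mu[(g-v)^2]$ by at least $\theta^2\omega\ge\theta^22^{-d}$. Clipping does not raise this quantity, which starts at no more than 1. Hence the loop ends because no test calls for an update.

At that point every test has true correlation at most $5\theta$ times its weight, in absolute value. Claim 9 gives the bound for terms. Convexity gives
$$\mu[\varphi(v)]-\mu[\varphi(g)]\le\langle v-g,\varphi'(v)\rangle\le5\theta\le\eta .$$

Finally, each of $N$, $p^{-r}$ and $(1-p)^{-d}$ is at most a constant times $2^{O(\gamma\log(1/\gamma)d)}$. For small $\gamma$, Claim 3 and the value of $m$ therefore give the bound on $q$. There are at most $2^d(|\mathcal L|+1)^{1/\gamma+1}$ candidates, which gives the bound on $t$. ■

### 5.2 From Averages to Predictions

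We now apply Gheorghiu's repeated reconstruction. Let $F:X\to I$ be available through queries, and let $\Phi$ be convex, piecewise linear and 1-Lipschitz.

Put $V_0=0$. For $a=1,\dots,A$, let $V_a/a$ be the reconstruction of $(V_{a-1}+F)/a$ by *Match*, with $\varphi(z)=\Phi(az)/a$. Thus $V_a/a$ takes values in $I$. All rounds use the same partition, and each uses fresh seeds.

**Claim 11** *Given $w$, $A$ and $\rho\in(0,1)$, this construction can be carried out in time $\tilde O(n)2^{(1+\delta)w}(A/\rho)^{O(1)}$, so that for every $1\le a\le A$ and every term $T$ of width at most $w$,*
$$|\mathbf E\langle T,V_a-aF\rangle|\le\rho\,\mu(T), \tag{6}$$
$$\mathbf E\,\mu[\Phi(V_a)]\le\mathbf E\,\mu[\Phi(V_{a-1}+F)]+\rho. \tag{7}$$

**Proof of Claim 11** Take $k=\lceil D/\delta\rceil$ and $\eta=\rho/(5kA^2)$, and take $d$ from (1).

Let $T$ be balanced. Within one reconstruction, $\mu_T[G_i-G_{i-1}]$ is an average over the lines in direction $i$ that meet $T$. On each of them, $T$ is a term of width at most $d$. By Claim 10, with failures included, the expected absolute change is at most $3\eta$. Summing over directions and rounds gives
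$$\mathbf E\,|\mu_T[V_a-aF]|\le3kA^2\eta .$$
The event that $T$ is unbalanced adds at most $2A\cdot k\eta$. This proves (6).

In the same way, each direction raises the expectation of $\mu[\varphi(G_i)]$ by at most $3\eta$. Multiplying by $ak$ gives (7).

Round $a$ needs $F$ and $V_{a-1}$ on its grid. We obtain $F$ by queries. Since the partition is shared, Proposition 2 computes $V_{a-1}$ on the *whole* new grid in time $O(kq^kt)$. By (1), $d\le(1+\delta)w/k+O(\ell)$, and so
$$q^kt\le n\,2^{(1+\delta)^2w+\delta(1+\delta)w}\,((\log n)/\eta)^{O(1)} .$$
Rescaling $\delta$ completes the proof. ■

In both applications we take $w=\lceil\log(2As/\rho)\rceil$. A term of width greater than $w$ has $|\langle T,V_a-aF\rangle|\le2A\cdot2^{-w}\le\rho/s$. So for any family $\mathcal T$ of at most $s$ terms with $\sum_{T\in\mathcal T}\mu(T)\le\Lambda$,
$$\sum_{T\in\mathcal T}|\mathbf E\langle T,V_a-aF\rangle|\le\rho(\Lambda+1). \tag{8}$$

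**Theorem 12** *For every $\delta>0$ there is an algorithm with the following property. Given $s$, $\Lambda\ge1$ and $\varepsilon$, it queries an arbitrary $f:X\to\{0,1\}$ non-adaptively and runs in time $\tilde O(n)s^{1+\delta}(\Lambda/\varepsilon)^{O(1)}$. Its output satisfies $\mathbf E\,\mathrm{loss}_{\mathcal T}(H)\le\varepsilon$ for every family $\mathcal T$ of at most $s$ implicants of $f$ with $\sum_{T\in\mathcal T}\mu(T)\le\Lambda$.*

**Proof of Theorem 12** Take
$$I=[0,1],\quad F=1-f,\quad\Phi(z)=\max(1-z,0),\quad A=\lceil8/\varepsilon\rceil,\quad\rho=\varepsilon/(8\Lambda).$$
Let $H_a$ be the indicator of $\{V_a<1/2\}$. Output $H_a$ for a uniformly random $a\in\{0,\dots,A-1\}$.

Since $V_a\ge0$, adding $F$ lowers $\Phi(V_a)$ by at least $1/2$ at every false positive of $H_a$. It raises $\Phi(V_a)$ nowhere. Now sum (7) over the rounds, and use $\Phi(V_0)=1$ and $\Phi\ge0$. The expected measure of the false positives is at most $2/A+2\rho$.

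On each $T\in\mathcal T$ we have $F=0$, and therefore $\mu(T\cap\{H_a=0\})\le2\langle T,V_a-aF\rangle$. By (8), the expected measure of the uncovered part of $\bigcup\mathcal T$ is at most $2\rho(\Lambda+1)$. The two bounds sum to at most $\varepsilon$. ■

**Theorem 13** *For every $\delta>0$ there is an algorithm with the following property. Given $s$ and $\varepsilon$, it queries an arbitrary $F:X\to\{-1,1\}$ non-adaptively and runs in time $\tilde O(n)s^{1+\delta}\varepsilon^{-O(1)}$. With probability at least $2/3$, its output has error at most $\mathrm{opt}+\varepsilon$, where $\mathrm{opt}$ is the least error of a decision tree with at most $s$ leaves.***Proof of Theorem 13** Take $I=[-1,1]$, $B=\lceil6/\varepsilon\rceil$, $A=B^2$ and $\rho=\varepsilon/6$. Let $\xi$ be a uniform integer in $[-B,B]$, and let $\Phi(z)$ be the mean of $|z-\xi|$. Then $\Phi(z)\ge|z|$ and $\Phi(0)\le B$.

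For $y=\pm1$, we have $|z+y-\xi|-|z-\xi|=y\,\mathrm{sgn}(z-\xi)$ unless $|z-\xi|<1$. At most two values of $\xi$ are exceptional, and for them the two sides differ by at most 2. Thus
$$\Phi(z+y)\le\Phi(z)+y\,\mathbf E_\xi\,\mathrm{sgn}(z-\xi)+2/B .$$
Let $H=\mathrm{sgn}(V_a-\xi)$, with $a$ uniform in $\{0,\dots,A-1\}$ and $\mathrm{sgn}(0)=1$. Summing (7) gives
$$\mathbf E\,\mu[\Phi(V_A)]\le B+A\big(\mathbf E\langle F,H\rangle+2/B+\rho\big).$$

An optimal tree $C$ is a signed sum of at most $s$ terms of total measure 1. By (8),
$$\mathbf E\,\mu[\Phi(V_A)]\ge\mathbf E\langle C,V_A\rangle\ge A\langle C,F\rangle-2\rho .$$
Therefore
$$\mathbf E\langle F,H\rangle\ge\langle C,F\rangle-3/B-3\rho\ge\langle C,F\rangle-\varepsilon,$$
so the expected error of $H$ is at most $\mathrm{opt}+\varepsilon/2$.

By Markov's inequality, the error is at most $\mathrm{opt}+3\varepsilon/4$ with probability $\Omega(\varepsilon)$. Make $O(1/\varepsilon)$ independent runs, estimate their errors to within $\varepsilon/8$ on uniform points, and keep the best hypothesis. ■

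## 6. Learning Arbitrary DNF with Membership Queries in Subquadratic Time

A general DNF may have both large width and large overlap. But these two difficulties come from different terms: wide terms have small measure, so they contribute little to the overlap. Since Theorems 7 and 12 are one-sided, each can learn its own part of the formula.

**Theorem 14** *There is an absolute constant $c>0$ such that, for all sufficiently large $s$, every $s$-term DNF can be learned from non-adaptive membership queries with expected error at most $2^{-c\sqrt{\log s}}$, in time $n^{1+o(1)}s^{2-c}$.*

**Proof of Theorem 14** With $\delta=1/2$, Theorem 12 takes time $\tilde O(n)s^{3/2}(\Lambda/\varepsilon)^b$ for some absolute constant $b\ge1$. Put $\gamma=1/(8b)$. Call a term of the target *narrow* if its width is at most $(1-\gamma)\log s$, and *wide* otherwise.

The wide terms have total measure at most $s^\gamma$. Apply Theorem 12 with $\Lambda=s^\gamma$ and $\varepsilon=s^{-\gamma}$. This takes time $\tilde O(n)s^{7/4}$.

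For the narrow terms, apply Theorem 7 with $w=\lfloor(1-\gamma)\log s\rfloor$ and $\delta=\gamma/2$. This takes time at most $n^{1+o(1)}s^{2-\gamma}$.

Both algorithms query the target itself, and neither needs to know the terms. Output the disjunction of their hypotheses. Its error is at most the sum of the two losses, whose expectation is $2^{-\Omega(\sqrt{\log s})}$. ■

These bounds transfer to the near-uniform distributions of Bshouty and Gavinsky (2002), with no need for a distribution oracle. If every point has probability at most $\alpha2^{-n}$, the error grows by a factor of at most $\alpha$. Theorem 12 absorbs this factor at a cost polynomial in $\alpha$. Theorems 7 and 14 retain vanishing error for $\alpha=2^{o(\sqrt w)}$ and $\alpha=2^{o(\sqrt{\log s})}$, respectively.

We have determined the optimal exponent for DNF measured by width, and for decision trees measured by size. For general DNF measured by size, we have shown only that it lies in $[1,2)$. Theorems 7 and 14 do not reach inverse polynomial error. Also, our hypotheses are not formulas, and one prediction may cost about as much as the training.
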